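# Optimal Multi-Token Joint Decoding with Bounded Lookahead

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-token joint decoding (MTJD) lowers the perplexity of a language model's output by repeatedly committing to the most likely block of $K$ tokens. Existing work treats MTJD as an ideal to be approximated. We ask whether it is the best use of $K$ tokens of lookahead, and answer the question for models with independent, identically distributed next-token distributions.

Let $h_*$ be the limiting log-perplexity of the most likely sequence. MTJD exceeds $h_*$ by $(\frac32\log K+O(1))/(\theta K)$, where $\theta$ is an explicit constant of the model. We prove that the smallest excess of any decoder with lookahead $K$ is

$$\frac{\frac12\log K+\log\log K+O(1)}{\theta K}.$$

The lower bound allows randomization and unlimited computation. It is attained by a rule that needs no model parameters: commit to the lowest-perplexity block whose length lies between $K-K/\log K$ and $K$. Fixed-length MTJD therefore needs asymptotically three times the necessary lookahead.

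## 1 Introduction

Large language models assign probabilities one token at a time, and the most likely next token need not begin a likely continuation. Qin et al. (2025) address this with multi-token joint decoding, which selects a block of tokens by its joint likelihood. They observe that perplexity falls as the block length $K$ grows. They then approximate MTJD with an auxiliary model, and bound the error against exact MTJD.

This leaves open how good the benchmark itself is. A decoder that sees $K$ tokens ahead has many options. It could replan after every token, prefer prefixes with many good continuations, or commit to only part of what it has seen.

The question needs an assumption on the model, since an arbitrary model can hide a deterministic continuation just beyond the horizon. Qin et al. compare decoders by averaging over one common distribution of contexts. We use a model in which such averaging is exact for fixed-length blocks: the next-token distributions at different prefixes are independent and identically distributed. Log-likelihoods then form a branching random walk, and known results give the perplexity of fixed-length MTJD. To our knowledge, the optimum over all decoders with a given lookahead was unknown, as was the answer to the corresponding question for branching random walks.

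We make three contributions.

1. We introduce adaptive-length MTJD (AMTJD), whose excess log-perplexity is at most $(\frac12\log K+\log\log K+O(1))/(\theta K)$.
2. We prove that no decoder with lookahead $K$ does better, up to the $O(1)$ term. This is the main result.
3. We deduce that fixed-length MTJD needs $3+o(1)$ times the optimal lookahead to reach a given small excess.

## 2 Preliminaries

### 2.1 Random Token Trees

**Strings and Perplexity.** Let $V$ be a finite vocabulary. For a string $u$, write $|u|$ for its length, $u_j$ for its prefix of length $j$, and $p(u)$ for its likelihood. Its perplexity is $PPL(u)=p(u)^{-1/|u|}$. The *subtree* of $u$ consists of the distributions $p(\cdot\mid uv)$ for all strings $v$, including the empty one.

**The Model.** The distributions $p(\cdot\mid u)$ are independent copies of a random probability vector $\pi$ on $V$. Put

$$\psi(\beta)=\log\mathbb E\sum_{x\in V}\pi(x)^\beta .$$

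We assume that some $\theta>0$ satisfies

$$\theta\psi'(\theta)=\psi(\theta),\qquad \psi''(\theta)>0. \tag{1}$$

This holds whenever $\max_x\pi(x)$ has no atoms, as for Dirichlet vectors or the softmax of independent Gaussian logits. Indeed, $\psi(\beta)/\beta$ is then decreasing at $\beta=1$ and approaches its limit at infinity from below, so it has a stationary point.

Set $h_*=-\psi(\theta)/\theta=-\psi'(\theta)>0$. The log-perplexity of the most likely string of length $N$ converges almost surely to $h_*$ (Hammersley, 1974; Kingman, 1975; Biggins, 1976).

**Scores.** The *score* of $u$ is $Y(u)=\theta(\log p(u)+h_*|u|)$, and its *weight* is $e^{Y(u)}$. Thus

$$\log PPL(u)=h_*-\frac{Y(u)}{\theta|u|}. \tag{2}$$

Throughout, $c$ and $C$ denote positive constants that may change from line to line. They, and all $O(\cdot)$ terms, depend only on the law of $\pi$. We take $K$ sufficiently large in terms of this law.

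### 2.2 Decoding with Bounded Lookahead

Let $(\mathcal F_m)$ be any filtration such that the distributions $p(\cdot\mid u)$ with $|u|<m$ are $\mathcal F_m$-measurable, while those with $|u|\ge m$ are jointly independent of $\mathcal F_m$.

**Definition 2.1.** A decoder producing $x_1,x_2,\ldots$ has *lookahead $K$* if $x_{t+1}$ is $\mathcal F_{t+K}$-measurable for every $t$. We write $\xi_t=x_{1:t}$.

The decoder may thus use a random seed and inspect the whole tree to depth $t+K$ before choosing $x_{t+1}$. This includes MTJD with blocks of length at most $K$, and beam search that commits with delay less than $K$. It also includes the assisted decoders of Qin et al. with draft length below $K$, provided the pairs of target and auxiliary distributions are i.i.d. across prefixes.

## 3 Methodology

We first record the perplexity of fixed-length MTJD, then improve it, and finally show that the improvement is optimal. Proofs are in Appendix A.

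### 3.1 Fixed-Length Joint Decoding

Fixed-length MTJD repeatedly appends the most likely continuation of length $K$. The next statement is a consequence of the known logarithmic correction for branching random walks (Addario-Berry and Reed, 2009; Hu and Shi, 2009). We include it as the baseline.

**Theorem 3.1.** For fixed-length MTJD, almost surely,

$$\lim_{N\to\infty}\log PPL(x_{1:N})=h_*+\frac{\frac32\log K+O(1)}{\theta K}.$$

### 3.2 Adaptive-Length Joint Decoding

The best score at a given depth fluctuates with the depth. A decoder that may choose among $w$ depths gains about $\log w$.

**Lemma 3.2.** For an integer $1\le w\le K/\log K$, put

$$\ell=\log w-\tfrac32\log K,\qquad \Delta=\Big(\ell-\max_{K-w<|u|\le K}Y(u)\Big)^+ .$$

Then $\mathbb P(\Delta>Cr)\le\exp(-c2^r)$ for every integer $r\ge1$. In particular, $\mathbb E\Delta\le C$.

A wider window also shortens the blocks, so the loss per block is paid more often. The two effects balance at $w\approx K/\log K$.

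**Definition 3.3. Adaptive-Length MTJD.** Let $w=\lfloor K/\log K\rfloor$. At each iteration, the *candidates* are the continuations with length in $(K-w,K]$. AMTJD appends the candidate of lowest conditional perplexity, breaking ties in a fixed order.

**Theorem 3.4.** AMTJD has lookahead $K$ and satisfies, almost surely,

$$\limsup_{N\to\infty}\log PPL(x_{1:N})\le h_*+\frac{\frac12\log K+\log\log K+C}{\theta K}.$$

Successive blocks of AMTJD are dependent, because a short block is selected only when its visible extensions are worse. The proof shows that this selection costs only $O(1)$ in score per block.

### 3.3 A Lower Bound for Every Decoder

A general decoder has no blocks, so we impose a grid on its output. Set

$$L=\lfloor(\log K)/100\rfloor,\qquad d=\lceil K/(L-3)\rceil,\qquad n=Ld .$$

Then $K+3d\le n\le K+CK/\log K$. Divide time into *segments* $[in,(i+1)n]$. The *peak* of a string in a segment is the first time in that segment at which its prefix score is largest.

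The first lemma says that prescribing the position of the peak reduces the available weight.

**Lemma 3.5.** For $I\subseteq\{0,\ldots,n\}$, let $W(I)$ be the total weight of the strings of length $n$ whose peak lies in $I$. For all $x>0$,

$$\mathbb P(W(I)>x)\le\frac{C\,a(I)}{x\sqrt n},\qquad a(I)=\sum_{j\in I}\Big(\frac1{j+1}+\frac1{n-j+1}\Big).$$

The second says that a decoder pays an extra power of $K$ when consecutive peaks are farther apart than it can see.

**Lemma 3.6.** Fix a decoder with lookahead $K$ and a multiple $t$ of $n$. Let $\mathcal U$ be an $\mathcal F_t$-measurable set of strings of length $t$, with total weight $Z$. Let $Z'$ be the total weight of the strings of length $t+2n$ that

- extend both a member of $\mathcal U$ and $\xi_{t+2n-K}$, and
- have their last two peaks at least $K+2d$ apart.

Then, for all $x>0$,

$$\mathbb P(Z'>xZ\mid\mathcal F_t)\le C\,(K^{-5/4}/x)^{1/2}.$$

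**Theorem 3.7.** Every decoder with lookahead $K$ satisfies, almost surely,

$$\liminf_{N\to\infty}\log PPL(x_{1:N})\ge h_*+\frac{\frac12\log K+\log\log K-C}{\theta K}.$$

To see how the lemmas combine, split each segment into $L$ cells. By Lemma 3.6, the peak must move to an earlier cell from each segment to the next, or the decoder pays a penalty. This leaves few affordable sequences of cells. Along each of them, Lemma 3.5 charges a factor of about $1/(L\sqrt n)$ per segment. Its logarithm is $-\frac12\log K-\log\log K+O(1)$.

## 4 Lookahead Efficiency Analysis

Say that a decoder *reaches accuracy $\delta$* if $\limsup_N\log PPL(x_{1:N})\le h_*+\delta$ almost surely.

**Corollary 4.1.** As $\delta\to0$, the least lookahead with which some decoder reaches accuracy $\delta$ is

$$(1+o(1))\,\frac{\log(1/\delta)}{2\theta\delta}.$$

AMTJD attains this, while fixed-length MTJD needs $3+o(1)$ times as much.

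*Proof.* A decoder with lookahead $K$ also has every larger lookahead. By Theorem 3.7, the required lookahead therefore tends to infinity as $\delta\to0$. Now invert the estimates in Theorems 3.1, 3.4 and 3.7. ∎

Exhaustive enumeration of the continuations of length $K$ already computes the likelihood of every shorter one. Under that implementation, AMTJD needs no extra model evaluations per iteration. At equal accuracy, the enumerated tree shrinks from about $|V|^K$ strings to $|V|^{(1/3+o(1))K}$.

## 5 Related Work

**Multi-Token Decoding.** Qin et al. (2025) define MTJD and allow its block length to vary, but do not optimize the length for perplexity. Trauger and Tewari (2025) study when lookahead decoders are optimal for given loss functions. Pankratov and Alistarh (2025) use branching random walks to bound the speed of speculative decoding.

**Search in Random Trees.** Karp and Pearl (1983) and McDiarmid (1990) analyze the search for nearly optimal paths in trees with random costs. Addario-Berry and Maillard (2020) use block-greedy search for continuous random energy models. Aldous (1992) and Pemantle (2009) count inspected vertices and allow backtracking, whereas we leave inspection free and limit the delay before commitment. Our constraint is that of real-time search (Korf, 1990; Pemberton and Korf, 1994). In that setting, O'Ceallaigh and Ruml (2015) study experimentally how many actions to commit to.

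**Branching Random Walks.** The constants $\frac32$ and $\frac12$ both appear in Hu and Shi (2009). They show that the best score at depth $m$ is typically near $-\frac32\log m$, but is near $-\frac12\log m$ at exceptional depths. That phenomenon is the idea behind AMTJD. Aïdékon and Shi (2014) determine the $m^{-1/2}$ scaling of the total weight, and Lemma 3.5 is a localized tail bound on that scale.

Lemma 3.2 adapts the barrier argument of Aïdékon and Shi (2010, 2014), with amplification in the manner of McDiarmid (1995). Summing fractional moments over coarse descriptions of a path is a technique from disordered systems (Derrida et al., 2009). The new ingredient in Theorem 3.7 is the link between lookahead and the spacing of peaks.

## 6 Conclusion

We determined the best log-perplexity attainable with $K$ tokens of lookahead on i.i.d. token trees, up to $O(1/K)$. Choosing where to end each block removes asymptotically two thirds of the excess of MTJD, and no other use of the lookahead improves on this by more than $O(1/K)$. The results are asymptotic in $K$, and we have not measured the gain on trained models at small $K$. We leave open the exact rate of the decoder that recomputes the best length-$K$ continuation after every token.

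## Appendix A: Proofs

### A.1 Standard Estimates

Strings of likelihood zero have weight zero and are omitted from sums. There is a constant $B$ such that appending any token raises the score by at most $B$, and appending the most likely token lowers it by at most $B$.

By (1), $\mathbb E\sum_{|u|=1}e^{Y(u)}=1$ and $\mathbb E\sum_{|u|=1}Y(u)e^{Y(u)}=0$. The total weight at depth $m$ is thus a nonnegative martingale of mean one. It tends to zero almost surely (Lyons, 1997). Hence

$$\mathbb P(\exists u:Y(u)>y)\le e^{-y},\qquad \max_{|u|=m}Y(u)\to-\infty\quad\text{a.s.} \tag{3}$$

The many-to-one formula gives a centered random walk $S$, with $S_0=0$ and step variance $\theta^2\psi''(\theta)\in(0,\infty)$, such that for all $g\ge0$,

$$\mathbb E\sum_{|u|=m}e^{Y(u)}g\big(Y(u_0),\ldots,Y(u_m)\big)=\mathbb E\,g(S_0,\ldots,S_m). \tag{4}$$

Write $\bar S_m=\max_{0\le j\le m}S_j$. The following bounds hold for both $S$ and $-S$, for all $m\ge0$, $a,b\ge0$ and $a'\le a$:

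$$\mathbb P(\bar S_m\le a)\le \frac{C(1+a)}{\sqrt{m+1}}, \tag{5}$$

$$\mathbb P\big(\bar S_m\le a,\ a-S_m\in[b,b+1]\big)\le C\,\frac{\min(1+a,\sqrt{m+1})\,\min(1+b,\sqrt{m+1})}{(m+1)^{3/2}}, \tag{6}$$

$$\mathbb P\Big(\bar S_m\le a,\ \max_{3m/4\le j\le m}S_j\le a',\ a'-S_m\in[b,b+1]\Big)\le \frac{C(1+a)(1+b)}{(m+1)^{3/2}}. \tag{7}$$

There is also a constant $H$ such that, for large $m$ and $0\le b\le\sqrt m$,

$$\mathbb P\Big(\bar S_m\le0,\ \max_{m/2<j\le m}S_j\le-b,\ S_m\ge-b-H\Big)\ge c\,m^{-3/2}. \tag{8}$$

Statements (4)–(6) are equation (2.2), equation (A.3) and Lemma A.1 of Aïdékon and Shi (2010). Statements (7) and (8) are Lemmas 2.4 and 2.5 of Aïdékon and Shi (2014).

We use one second-moment bound three times. Let $X=\sum_u\omega(u)$ be a sum over strings of bounded length, where $\omega(u)\ge0$ depends only on the scores of the prefixes of $u$. Put

$$F(v)=\mathbb E\Big[\sum_{u\text{ extends }v}\omega(u)\ \Big|\ \mathcal F_{|v|}\Big],$$

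where $u=v$ is included. Suppose $G(v)$ is $\mathcal F_{|v|}$-measurable, and is at least $F(v)$ and at least $F(vx)$ for every token $x$. Then

$$\mathbb EX^2\le(|V|+2)\,\mathbb E\sum_vF(v)G(v). \tag{9}$$

To prove this, group pairs of strings by their longest common prefix $v$, and condition on $\mathcal F_{|v|}$. Pairs containing $v$ itself contribute at most $2\omega(v)F(v)\le2F(v)G(v)$. By independence of subtrees, the other pairs contribute

$$\mathbb E\Big[\sum_{x\ne x'}F(vx)F(vx')\ \Big|\ \mathcal F_{|v|}\Big]\le|V|\,G(v)F(v).$$

### A.2 Proof of Lemma 3.2

**Step 1: constant probability.** We show that, for every $1\le w\le K/4$,

$$\mathbb P\Big(\max_{K-w<|u|\le K}Y(u)\ge\ell-H\Big)\ge c. \tag{10}$$

Note that $\ell<0$. Say that $u$ *respects the barriers* if $Y(u_j)\le0$ for all $j$, and $Y(u_j)\le\ell$ for all $j>K/2$. Let $X$ count the strings that respect the barriers, have length in $(K-w,K]$, and have score at least $\ell-H$. By (4) and (8),

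$$\mathbb EX\ge c\,e^{-\ell}wK^{-3/2}=c .$$

Put $\varphi(z)=(1+z)e^{-z}$. Let $v$ have length $i$ and score $y$, and suppose it respects the barriers, since otherwise $F(v)=0$.

If $i\le2K/3+1$, a counted string continues for at least $K/12-1$ steps after $v$. The last quarter of this continuation lies after time $K/2$. By (4) and (7),

$$F(v)\le Ce^{y-\ell}\,w\,(1-y)K^{-3/2}=C\varphi(-y).$$

If $i>2K/3$, then (4) and (6) give

$$F(v)\le C\varphi(\ell-y)\,g_i,\qquad g_i=\sum_{m\ge i,\ K-w<m\le K}(m-i+1)^{-3/2}.$$

Here $g_i\le C$ and $\sum_ig_i\le Cw$.

Scores rise by at most $B$ per token. We may therefore take $G(v)=C\varphi(-y)$ for $i\le2K/3$, and $G(v)=C\varphi(\ell-y)$ for larger $i$. By (9) and (4),

$$\mathbb EX^2\le C\sum_{i\le2K/3}\mathbb E\big[e^{-S_i}\varphi(-S_i)^2;\ \bar S_i\le0\big]+C\sum_{2K/3<i\le K}g_i\,\mathbb E\big[e^{-S_i}\varphi(\ell-S_i)^2;\ \text{barriers}\big].$$

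Split each expectation over unit intervals for $S_i$. By (6), the terms of the first sum are at most $C(i+1)^{-3/2}$. By (7), the expectations in the second are at most $Ce^{-\ell}K^{-3/2}=C/w$. Thus $\mathbb EX^2\le C$, and Cauchy–Schwarz gives (10).

**Step 2: amplification.** Since $h_*>0$, there are $\delta,\eta>0$ such that a token of probability at least $1-|V|\delta$ raises the score by at least $\eta$.

Call a string a *fork* if its second most likely next token has probability at least $\delta$. Prune the tree by keeping the two most likely tokens at forks, and only the most likely token elsewhere. A retained step changes the score by at least $-C$ at a fork, and by at least $\eta$ elsewhere.

Fix $\kappa\in(0,1)$ with $\eta(1-\kappa)\ge B\kappa$, and put $D=\lfloor(1-\kappa)K\rfloor$. Follow each pruned path until it has passed $r$ forks or reached depth $D$. There are two cases.

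- Some path reaches depth $D$ with fewer than $r$ forks. Extend it greedily to depth $K$. Its score is at least $\eta D-B(K-D)-Cr$. The first two terms sum to at least $-\eta-B$, so $\Delta\le Cr$.
- Otherwise we obtain $2^r$ strings $v$, none extending another, with $|v|\le D$ and $Y(v)\ge-Cr$. Their subtrees have not been examined and are independent. Apply (10) in each, with horizon $K-|v|\in[\kappa K,K]$. This horizon is at least $4w$, and shortening the horizon only increases $\ell$. So $\Delta\le Cr$, except with probability at most $(1-c)^{2^r}$. ∎

### A.3 Proof of Theorem 3.1

The block scores are i.i.d. copies of $M_K=\max_{|u|=K}Y(u)$. Partial block scores are bounded for fixed $K$. Hence $Y(\xi_N)/N\to\mathbb EM_K/K$ almost surely.

Lemma 3.2 with $w=1$ gives $\mathbb EM_K\ge-\frac32\log K-C$. Lemma 4.2 of Mallein (2016) gives

$$\mathbb P\big(M_K\ge-\tfrac32\log(K+1)+y\big)\le C(1+y)e^{-y}\qquad(y\ge0),$$

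so $\mathbb EM_K\le-\frac32\log K+C$. Now apply (2). ∎

### A.4 Proof of Theorem 3.4

The lookahead claim is immediate from the definition. Use the natural filtration of the tree, and let $v_i$ be the output after $i$ iterations. Write $\Delta(v)$ for the variable of Lemma 3.2 computed in the subtree of $v$, and put $\Delta_i=\Delta(v_i)$. Greedy continuation shows that $0\le\Delta_i\le BK$.

Every block is longer than $K-w$, so $\{v_i=v\}\in\mathcal F_{|v|+w}$. Thus $|v_i|+w$ is a stopping time. Let $\mathcal G_i$ be the $\sigma$-field at that time. Then $v_i$ is $\mathcal G_i$-measurable and $\Delta_i$ is $\mathcal G_{i+1}$-measurable. Since $K-w\ge w$, the subtree of each candidate for $v_{i+1}$ has its original law given $\mathcal G_i$.

For such a candidate $u$, viewed as an extension of $v_i$, put

$$R(u)=\frac{Y(u)-Y(v_i)}{|u|-|v_i|}.$$

AMTJD maximizes $R$. Comparison with the candidate of largest score gives

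$$R(v_{i+1})\ge\frac{\ell-\Delta_i}{K-w}. \tag{11}$$

It remains to bound the average of the $\Delta_i$.

**A crude bound.** There are at most $|V|^{K+1}$ candidates. Lemma 3.2 with $r=\lceil2\log_2K\rceil$ and a union bound give a constant $C_1$ such that

$$\mathbb P(\Delta_i>C_1\log K\mid\mathcal G_{i-1})\le|V|^{K+1}e^{-cK^2}\le1/K. \tag{12}$$

When $\Delta_i\le C_1\log K$, inequality (11) gives $R(v_{i+1})\ge-C_2/w$ for a constant $C_2$.

**The cost of selection.** Condition on $\mathcal G_i$. For each candidate $u$, define two events.

- $A_u$: we have $R(u)\ge-C_2/w$, and $u$ is preferred to every candidate that does not extend $u$.
- $E_u$: we have $Y(uv)-Y(u)<-C_2\min(|v|/w,1)$ for every nonempty $v$.

The event $A_u$ does not depend on the subtree of $u$. Both $E_u$ and $\Delta(u)$ depend only on that subtree.

We claim that $\mathbb P(E_u)\ge c$. By (3), there is almost surely a longest string of maximal score, and all its proper extensions have smaller score. There are countably many strings, and their subtrees have the same law. So with positive probability, $Y(v)<0$ for all nonempty $v$. By (3) again, only finitely many strings have score at least $-C_2$. Therefore $\mathbb P(E_u)$ increases to this positive probability as $w\to\infty$, which proves the claim.

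On $A_u\cap E_u$, the candidate $u$ also beats its own extensions, so $v_{i+1}=u$. These events are therefore disjoint, and independence gives

$$\sum_u\mathbb P(A_u\mid\mathcal G_i)\le1/c .$$

If $\Delta_i\le C_1\log K$ and $v_{i+1}=u$, then $A_u$ occurs. Consequently

$$\mathbb E\big[\Delta_{i+1};\ \Delta_i\le C_1\log K\ \big|\ \mathcal G_i\big]\le\sum_u\mathbb P(A_u\mid\mathcal G_i)\,\mathbb E\Delta\le C .$$

Together with (12) and $\Delta_{i+1}\le BK$, this yields $\mathbb E[\Delta_{i+1}\mid\mathcal G_{i-1}]\le C$.

**Averaging.** The variable $\Delta_{i+1}$ is bounded and $\mathcal G_{i+2}$-measurable. Apply the strong law for bounded martingale differences in each residue class of $i$ modulo 3. It gives $\limsup_M\frac1M\sum_{i<M}\Delta_i\le C$ almost surely.

Blocks have length between $K/2$ and $K$, and partial block scores are bounded. Hence (11) implies

$$\liminf_N\frac{Y(\xi_N)}N\ge\frac{\ell-C}{K-w}=-\frac{\frac12\log K+\log\log K+O(1)}{K}.$$

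Now apply (2). ∎

### A.5 Proof of Lemma 3.5

Put $\lambda=\log(x\sqrt n)$. We split the counted strings according to whether their score at the peak exceeds $\lambda$.

**High peaks.** By time reversal and (6) for $-S$, uniformly in $y$,

$$\mathbb P\big(S_j=\bar S_j\in[y,y+1]\big)=\mathbb P\Big(\min_{i\le j}S_i\ge0,\ S_j\in[y,y+1]\Big)\le\frac C{j+1}.$$

Count the prefixes that end at the peak, using (4). The probability that some counted string has peak score above $\lambda$ is at most

$$\sum_{j\in I}\mathbb E\big[e^{-S_j};\ S_j=\bar S_j>\lambda\big]\le Ce^{-\lambda}a(I)=\frac{Ca(I)}{x\sqrt n}.$$

**Low peaks.** Let $W'$ be the weight of the remaining counted strings. It vanishes if $\lambda<0$, so assume $\lambda\ge0$. By (5), for $|v|=m$ we may take

$$G(v)=Ce^{\lambda}\,e^{-(\lambda-Y(v))/2}\,(n-m+1)^{-1/2}$$

in (9). Write $z_m=\lambda-S_m$. If the peak is at $j$, then $z_j\le z_m$. So (9) and (4) give

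$$\mathbb EW'^2\le Ce^\lambda\sum_{j\in I}\sum_{m=0}^n\frac{\mathbb E\big[e^{-(z_m+z_j)/4};\ \bar S_n\le\lambda\big]}{\sqrt{n-m+1}}. \tag{13}$$

For $s\le t$, apply (6) on $[0,s]$ and on $[s,t]$, and apply (5) on $[t,n]$. On $[0,s]$, bound the first minimum in (6) by $\sqrt{s+1}$. The exponential absorbs all polynomial factors in $z_s$ and $z_t$. Uniformly in $\lambda$, we obtain

$$\mathbb E\big[e^{-(z_s+z_t)/4};\ \bar S_n\le\lambda\big]\le\frac{C}{(s+1)(t-s+1)^{3/2}(n-t+1)^{1/2}}.$$

The inner sum in (13) is therefore at most

$$\frac C{n-j+1}\sum_{m\le j}\frac1{(m+1)(j-m+1)^{3/2}}+\frac C{j+1}\sum_{m\ge j}\frac1{(m-j+1)^{3/2}(n-m+1)} .$$

Since $\sum_{i=0}^r(i+1)^{-3/2}(r-i+1)^{-1}\le C/(r+1)$, this is at most

$$\frac{C}{(j+1)(n-j+1)}=\frac C{n+2}\Big(\frac1{j+1}+\frac1{n-j+1}\Big).$$

Hence $\mathbb EW'^2\le Ce^\lambda a(I)/n$. Markov's inequality gives $\mathbb P(W'>x)\le Ca(I)/(x\sqrt n)$. ∎

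### A.6 Proof of Lemma 3.6

Condition on $\mathcal F_t$. The case $Z=0$ is trivial. Otherwise subtract $\log Z$ from all scores, so that $Z=1$. Put

$$\lambda_\pm=\log x\pm5\log K,\qquad J=[\lambda_-,\lambda_+].$$

A *window* is an interval $[s,s+K]\subseteq[t,t+2n]$ with $s$ an integer. We sort the strings counted in $Z'$ into three kinds.

**(i) The score exceeds $\lambda_+$ somewhere in $[t,t+2n]$.** Apply (3) in the subtree of each member of $\mathcal U$. Such a string exists with probability at most $e^{-\lambda_+}=K^{-5}/x$.

**(ii) The score stays below $\lambda_-$ throughout some window.** Fix the window $[s,s+K]$. For $v$ of length $s$ extending a member of $\mathcal U$, let $Q_v$ be the weight of its extensions of length $s+K$ that stay below $\lambda_-$ on the window. Put $Q_v=0$ for all other $v$.

Apply (9) in the subtree of $v$ with $G=e^{\lambda_-}$. Since $F(v')\le e^{Y(v')}$ for every extension $v'$ of $v$,

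$$\mathbb E[Q_v^2\mid\mathcal F_s]\le CKe^{\lambda_-}e^{Y(v)}.$$

The extensions of $\mathcal U$ of length $s$ have expected total weight one. Therefore

$$\mathbb EQ_{\xi_s}\le\Big(\mathbb E\sum_vQ_v^2\Big)^{1/2}\le C(K^{-4}x)^{1/2}.$$

Every string counted in $Z'$ extends $\xi_s$, because $s\le t+2n-K$. If it stays below $\lambda_-$ on this window, it therefore extends a string counted in $Q_{\xi_s}$.

We now use the lookahead bound. Since $\xi_s$ is $\mathcal F_{s+K}$-measurable, so is the set of strings counted in $Q_{\xi_s}$. Their extensions of length $t+2n$ thus have expected total weight exactly $\mathbb EQ_{\xi_s}$.

Sum over the $O(K)$ windows and apply Markov's inequality. The strings of kind (ii) weigh more than $x/2$ with probability at most $C(K^{-2}/x)^{1/2}$.

**(iii) All other strings.** Such a string stays at or below $\lambda_+$ and visits $J$ in every window. Each of the two segments contains a window, so both peak scores lie in $J$. The peaks are at least $K+2d$ apart, so a window fits between them at distance at least $d$ from each. The string therefore visits $J$ at three times separated by gaps of at least $d$.

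By (4), the expected weight of these strings is at most the supremum, over starting points, of the probability that the walk behaves in this way for $2n$ steps. We may take the first of the three times to be the first visit to $J$. From any point of $J$:

- by (6), the probability of staying at or below $\lambda_+$ for $i$ steps and ending in $J$ is at most $C(\log K)^3i^{-3/2}$;
- by (5), the probability of staying at or below $\lambda_+$ for $r$ steps is at most $C(\log K)(r+1)^{-1/2}$.

Condition on the first visit. Sum over the first gap $i\ge d$ and over the time $r$ remaining after the third visit. These two numbers determine the second gap, which is at least $d$. Since $d\ge K/\log K$, the probability is at most

$$C(\log K)^7\,d^{-3/2}\sum_{i\ge d}i^{-3/2}\sum_{r=0}^{2n}(r+1)^{-1/2}\le C(\log K)^9K^{-3/2}\le K^{-5/4}.$$

So the strings of kind (iii) weigh more than $x/2$ with probability at most $2K^{-5/4}/x$.

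The lemma is trivial for $x\le K^{-5/4}$. For larger $x$, it follows by adding the three bounds. ∎

### A.7 Proof of Theorem 3.7

Partition $\{0,\ldots,n\}$ into cells $I_k=\{kd,\ldots,(k+1)d-1\}$ for $0\le k<L$, adding $n$ to the last cell. The *pattern* of a string of length $Mn$ is $(k_0,\ldots,k_{M-1})$, where its peak in segment $i$ lies in $in+I_{k_i}$.

Call $i$ a *stall* if $k_{i+1}\ge k_i$. At a stall, the two peaks are at least $n-d\ge K+2d$ apart.

**Step 1: a fixed pattern.** Fix a deterministic pattern $\mathbf k$ with $r$ stalls. At least $r/2$ of the stalls have the same parity. For each of these, join segments $i$ and $i+1$ into a *double stage*. These stages are disjoint. Every other segment is a *single stage*. Let $0=t_0<t_1<\cdots<t_m=Mn$ be the stage boundaries.

Let $\mathcal U_0$ contain only the empty string. For $j\ge1$, let $\mathcal U_j$ be the set of strings of length $t_j$ that extend $\xi_{t_j-K}$ and whose pattern is an initial part of $\mathbf k$. Write $Z_j$ for the total weight of $\mathcal U_j$. By the lookahead bound, $\mathcal U_j$ and $Z_j$ are $\mathcal F_{t_j}$-measurable.

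Since $t_{j+1}-K\ge t_j$, all members of $\mathcal U_{j+1}$ extend the single string $\xi_{t_j}$. Moreover, $\xi_{t_j}\in\mathcal U_j$ whenever $\mathcal U_{j+1}$ is nonempty.

For a single stage with cell $k$, it follows that

$$Z_{j+1}\le\max_{v\in\mathcal U_j}e^{Y(v)}W^v(I_k),$$

where $W^v$ is the variable of Lemma 3.5 in the subtree of $v$. That lemma and a union bound give

$$\mathbb P(Z_{j+1}>xZ_j\mid\mathcal F_{t_j})\le\frac{Ca(I_k)}{x\sqrt n}.$$

For a double stage, Lemma 3.6 applies with $\mathcal U=\mathcal U_j$.

In both cases the conditional probability is at most $(Cb_j/x)^{1/2}$, where $b_j=a(I_k)/\sqrt n$ for a single stage and $b_j=K^{-5/4}$ for a double stage. Integrating this tail gives

$$\mathbb E\big[Z_{j+1}^{1/4}\mid\mathcal F_{t_j}\big]\le(Cb_jZ_j)^{1/4}.$$

If $\xi_{Mn}$ has pattern $\mathbf k$, it belongs to $\mathcal U_m$. Since $Z_0=1$, we conclude that

$$\mathbb E\big[e^{Y(\xi_{Mn})/4};\ \xi_{Mn}\text{ has pattern }\mathbf k\big]\le\prod_{j<m}(Cb_j)^{1/4}. \tag{14}$$

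**Step 2: bounding the product.** Put $\rho=1/(L\sqrt n)$ and $\alpha_k=\max(1,L\,a(I_k))$. A single stage has $b_j\le\rho\,\alpha_k$. For large $K$, a double stage has $b_j\le\rho^2K^{-1/5}$.

For $1\le k\le L-2$ we have $a(I_k)\le\frac1k+\frac1{L-1-k}$, so $\alpha_k\le\frac{L^2}{k(L-1-k)}$. The two end cells have $\alpha_k\le C(\log K)^2$. Hence

$$\prod_{k=0}^{L-1}\alpha_k\le C(\log K)^4\Big(\frac{L^{L-2}}{(L-2)!}\Big)^2\le C(\log K)^4e^{2L}\le e^{3L}.$$

The stalls cut $\mathbf k$ into $r+1$ strictly decreasing runs, and each run uses each cell at most once. There are at least $r/2$ double stages. So the right side of (14) is at most

$$(C\rho)^{M/4}\,e^{3L(r+1)/4}\,K^{-r/40}.$$

**Step 3: summing over patterns.** A decreasing run is determined by its set of cells. At most $2^{L(r+1)}$ patterns therefore have $r$ stalls. Since $2^Le^{3L/4}\le e^{2L}\le K^{1/50}$,

$$\mathbb E\,e^{Y(\xi_{Mn})/4}\le(C\rho)^{M/4}\,K^{1/50}\sum_{r\ge0}K^{-r/200}\le2K^{1/50}(C\rho)^{M/4}.$$

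By Markov's inequality and the Borel–Cantelli lemma, $\limsup_MY(\xi_{Mn})/M\le\log(C\rho)$ almost surely. Scores rise by at most $Bn$ within a segment, and $n=K(1+O(1/\log K))$. Therefore

$$\limsup_N\frac{Y(\xi_N)}N\le\frac{\log(C\rho)}n=-\frac{\frac12\log K+\log\log K+O(1)}{K}.$$

Equation (2) completes the proof. ∎
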